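# GENERALIZED CONVEXITY CLOSED UNDER ADDITION: THE STRUCTURE OF SEPARATING CLASSES

Claude

*Autonomous unpublished manuscript*

We study convex cones of continuous quasiconvex functions on an open convex subset of a normed space of dimension at least two. The cone is assumed to be separating: for each ordered pair of distinct points, some member is smaller at the second. We show that on each line all members are convex in one common parameter. At each point they have sublinear derivatives which depend additively on the function, provided that difference quotients are formed with a suitable scale and limits are taken along an ultrafilter. For programs drawn from such a cone this gives necessary and sufficient Kuhn-Tucker conditions, and Wolfe duality, with no constraint qualification and no differentiability or Lipschitz hypothesis. In $R^n$ we classify the maximal separating cones of $C^2$ quasiconvex functions. They correspond one-to-one to the locally bounded, reversible Borel sprays with straight geodesics, modulo meagre sets.

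## 1. Introduction

Optimality conditions which need no constraint qualification were given for abstract convex programs by Borwein and Wolkowicz [3], for pseudoconvex constraints by Craven, Glover and Zlobec [4], and for quasidifferentiable pseudoconvex constraints by Glover [9]. Duality of Wolfe type asks for more, since it involves the Lagrangian, and a sum of pseudoconvex functions need not even be quasiconvex. In [9] duality is treated for one nonconvex class, consisting of quotients with a common denominator $k$. The argument rests on the inequality

$$\beta(x,a)\,(f(x)-f(a))\ \ge\ f'(a,x-a),\tag{1}$$

in which $\beta(x,a)=k(x)/k(a)$ is the same for every member of the class [9, Lemma 4.12]. This raises two questions. Which classes of generalized convex functions are closed under addition? How much differentiability must be assumed of such a class?

We consider both questions for separating classes of continuous quasiconvex functions in dimension at least two. Theorem 3.5 shows that such a class, if it is a convex cone, always satisfies (1) with a suitably normalized sublinear derivative. The existence of this derivative is part of the conclusion, although the functions may fail to be Lipschitz, directionally differentiable or pseudoconvex in the sense of Dini. Theorem 3.9 finds all the maximal separating cones of $C^2$ quasiconvex functions in $R^n$. They are indexed by an essentially arbitrary homogeneous function $P(x,v)$ of a point and a direction. Convexity is the case $P=0$, and fractional programming is the case in which $P$ is an exact differential. Section 4 contains the applications to programming.

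The closest earlier results known to us assume additional structure. Debreu and Koopmans [6] obtained regularity and convexity of summands from the quasiconvexity of a sum in separate variables. Ararat, Bilir and Mastrogiacomo [1] extended this work and applied it to risk measures having a locality property. Flores-Bazán, García and Hadjisavvas [8] characterized the families whose sums remain quasiconvex after arbitrary monotone rescalings. No product structure or invariance under rescaling is assumed here.

## 2. Notation

Throughout, $X$ is a real normed space with $\dim X\ge2$, $X'$ is its dual, and $X_0\subset X$ is non-empty, open and convex. The dual cone of a set $A$ is $A^*$. We write QCX for quasiconvex. A function $f$ is PCX(Dini) if $f(x)<f(a)$ implies that its upper right Dini derivative at $a$ in the direction $x-a$ is negative.

An *additive class* is a convex cone $V$ of continuous real functions on $X_0$, all of which are QCX. A family $V$ is *separating* if

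$$(\forall x,y\in X_0,\ x\ne y)(\exists f\in V)\quad f(y)<f(x).$$

This holds, for instance, if every point is the unique minimizer of some member of $V$.

Let $a\in X_0$, $v\neq0$ and $I=\{t:a+tv\in X_0\}$. A *clock* for $V$ on this line is a continuous, strictly increasing $s:I\to R$ such that $f(a+tv)$ is a convex function of $s(t)$ for every $f\in V$.

We fix an arbitrary ultrafilter on $(0,\infty)$ converging to $0$, and write $\operatorname{Lim}$ for the limit along it. This limit exists for every function bounded near $0$, and it respects algebraic operations and weak inequalities.

The letters $C$ and $c$ denote positive constants which may change from line to line, and $p\asymp q$ means $cq\le p\le Cq$. In the Euclidean plane, $B(x,r)$ is the closed disc with centre $x$ and radius $r$.

## 3. Generalized convexity

The first result concerns a single line.

**THEOREM 3.1.** *A separating additive class has a clock on every line which meets $X_0$.*

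*Proof.* Write $f(t)$ for $f(a+tv)$, and let $t_1<t_2<t_3$ be in $I$. The pairs $(f(t_2)-f(t_1),\,f(t_3)-f(t_2))$, for $f\in V$, form a convex cone which misses the quadrant $(0,\infty)\times(-\infty,0)$. Hence there are $p,q\ge0$, not both zero, with

$$(\forall f\in V)\quad q\,(f(t_2)-f(t_1))\le p\,(f(t_3)-f(t_2)).$$

Each of the two differences takes both signs on $V$, so $p$ and $q$ are positive.

Fix $t'<t''$ in $I$, and let $T\subset I$ be a finite set containing them. Define a strictly increasing $s_T$ on $T$, with $s_T(t')=0$ and $s_T(t'')=1$, so that on each consecutive triple the second increment is $q/p$ times the first. Successive chord slopes of each $f$, taken with respect to $s_T$, are then nondecreasing. Thus $s=s_T$ satisfies

$$(s(t_3)-s(t_2))(f(t_2)-f(t_1))\le(s(t_2)-s(t_1))(f(t_3)-f(t_2))\tag{2}$$

for all $f\in V$ and all $t_1<t_2<t_3$ in $T$.

In (2) take first an $f$ with $f(t_2)>f(t_1)$, and then one with $f(t_3)<f(t_2)$. This confines the ratio $(s_T(t_3)-s_T(t_2))/(s_T(t_2)-s_T(t_1))$ to a compact subset of $(0,\infty)$ which does not depend on $T$. In particular $s_T(t)$ is bounded for each $t$. By Tychonoff's theorem the net $(s_T)$ has a pointwise cluster point $s$. It satisfies (2), the normalization and the bounds on the ratios, so it is strictly increasing.

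Finally, given $t_1<t_3$, choose $f$ with $f(t_3)<f(t_1)$. By (2),

$$f(t_2)-f(t_1)\le\frac{s(t_2)-s(t_1)}{s(t_3)-s(t_1)}\,(f(t_3)-f(t_1)).$$

Since $f$ is continuous, $s(t_2)\to s(t_1)$ as $t_2\downarrow t_1$. Left continuity follows in the same way. □

**REMARK 3.2.** The first step of the proof is the known equivalence of scalar and natural quasiconvexity; see Tanaka [16], Kuroiwa [11] and [1]. It supplies weights for each triple of points, and Theorem 3.1 makes these weights consistent along the line. Related arguments in one variable appear in Quah and Strulovici [13] and in Finocchiaro and Frongillo [7].

In one dimension nothing more can be said about the clock, because $s$ and $-s$ generate a separating additive class for every homeomorphism $s$. The next two lemmas show what a second dimension adds.

**LEMMA 3.3.** *Let $X$ be the Euclidean plane, $V$ a separating additive class and $a\in X_0$. There are a finite set $F\subset V$, a disc $U$ about $a$ and $\kappa\in(0,\frac12)$ with the following properties. Put*

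$$d(y,z)=\max_{f\in F}|f(y)-f(z)|,\qquad K(v)=\{t(v+\zeta):t\ge0,\ |\zeta|\le\kappa\},$$

*and let $\omega(x,r)$ be the $d$-diameter of $B(x,r)$.*

*(i) $d$ is a metric on $U$, and each $f\in V$ is Lipschitz on $U$ with respect to $d$.*

*(ii) For each unit vector $v$ there is $w_v\in F$ such that, for $y,z\in U$,*

$$z-y\in K(v)\ \Rightarrow\ d(y,z)\le C\,(w_v(y)-w_v(z)).\tag{3}$$

*(iii) There are $\alpha,A>0$ such that, for all small $r$ and all $y,z\in B(a,r)$,*

$$c\,(|y-z|/r)^A\le d(y,z)/\omega(a,r)\le C\,(|y-z|/r)^\alpha .$$

*Proof.* Choose $R$ with $B(a,3R)\subset X_0$. For each unit vector $v$, some member of $V$ is smaller at $a+Rv$ than at $a$. By continuity and compactness of the circle we can find $F$, $\kappa$, $U\subset B(a,R)$, $\eta>0$ and $w_v\in F$ such that

$$w_v(z+Rv')\le w_v(z)-\eta\qquad(z\in U,\ |v'-v|\le\kappa).$$

For $f\in V$ choose $\Lambda_f\ge1$ so that $\Lambda_f\eta$ exceeds the oscillation of $f$ on $B(a,3R)$.

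Let $y,z\in U$, with $z-y$ a positive multiple of such a $v'$. Both $w_v$ and $f+\Lambda_fw_v$ are smaller at $z+Rv'$ than at $z$. Being QCX, they are no larger at $z$ than at $y$. Thus $w_v(y)\ge w_v(z)$ and

$$f(z)-f(y)\le\Lambda_f\,(w_v(y)-w_v(z)).$$

Applying this first in the direction $-v$, and then to the function $w_{-v}$, gives

$$f(y)-f(z)\le\Lambda_f(w_{-v}(z)-w_{-v}(y))\le\Lambda_f\Lambda_{w_{-v}}(w_v(y)-w_v(z)).$$

This proves (ii) and the Lipschitz property. As $V$ is separating, it follows that $d$ is a metric.

In the proof of (iii) all points are near $a$ and all radii are small. If $y\in B(x,\kappa r)$, then $y-(x-rv)$ and $(x+rv)-y$ lie in $K(v)$. By (3), $w_v(y)$ lies between the values $w_v(x\pm rv)$, and so $d(y,x+rv)\le Cd(x-rv,x+rv)$. Hence

$$\omega(x,\kappa r)\le C\,d(x-rv,x+rv).\tag{4}$$

Let $\tau=\kappa^2/4$, let $u$ and $v$ be orthogonal unit vectors, and put $x'=x+(1-\tau)ru$. The points $x'\pm\sqrt\tau\,rv$ belong to $B(x,r)$, so (4) gives $\omega(x',2\tau r)\le C\omega(x,r)$. As $u$ varies, the discs $B(x',2\tau r)$ cover $B(x,(1+\tau)r)\setminus B(x,r)$. Therefore $\omega(x,(1+\tau)r)\le C\omega(x,r)$, and by iteration

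$$\omega(x,2r)\le C\,\omega(x,r).\tag{5}$$

From (4) and (5) we obtain $d(y,z)\asymp\omega(y,|y-z|)$. Repeated use of (5) now gives the lower bound in (iii).

For the upper bound put $p(t)=w_v(y)-w_v(y+tv)$, so that $p(t)\asymp\omega(y,t)$. Then

$$p(2t)-p(t)\ge c\,\omega(y+tv,t)\ge c\,p(t).$$

Iteration gives $\omega(y,t)\le C(t/r)^\alpha\omega(y,2r)$ for $t\le2r$. Finally, $\omega(y,2r)\le C\omega(a,r)$ by (5). □

**LEMMA 3.4.** *Let $W$ be an additive class on the whole Euclidean plane, whose members vanish at $0$. Suppose that a finite set $F\subset W$ defines a metric $d$, that (3) holds throughout the plane, and that $d(0,z)\to\infty$ as $|z|\to\infty$. Suppose also that, on each ray from $0$, all members of $W$ are constant multiples of one function. Then every member of $W$ is sublinear.*

*Proof.* We first prove positive homogeneity. Fix orthonormal vectors $e,e'$, and put $\sigma=-w_e$ and $u=w_{-e}$. With $C$ as in (3), let $F'=\{u\}\cup\{f+Cu:f\in F\}$.

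On a segment with direction in $K(e)$, the function $\sigma$ is strictly increasing and each $f\in F'$ is nondecreasing. On any subsegment we may choose $\lambda\ge0$ so that $f-\lambda\sigma\in W$ has equal values at the two ends. Quasiconvexity then shows that $f$ is a convex function of $\sigma$. Where $\sigma>0$, this is equivalent to $f/\sigma$ being a convex function of $1/\sigma$.

For $|\theta|\le\kappa$ and $\rho>0$ define

$$y(\theta,\rho)=(e+\theta e')/\rho,\qquad q(\theta,\rho)=1/\sigma(y(\theta,\rho)),\qquad\gamma(\theta)=(f/\sigma)(y(\theta,\rho)).$$

By hypothesis $\gamma$ does not depend on $\rho$. Fix $0<\delta<\rho$. The points $y(\theta-h,\rho-\delta)$, $y(\theta,\rho)$ and $y(\theta+h,\rho+\delta)$ lie, in this order, on a line parallel to $e+(\theta-h\rho/\delta)e'$. Hence, for small $\theta$ and small $h$ of either sign,

$$\gamma(\theta+h)-\gamma(\theta)\ge R(\theta,h)\,(\gamma(\theta)-\gamma(\theta-h)),\tag{6}$$

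where

$$R(\theta,h)=\frac{q(\theta+h,\rho+\delta)-q(\theta,\rho)}{q(\theta,\rho)-q(\theta-h,\rho-\delta)}$$

is positive and continuous. Replacing $h$ by $-h$ shows that (6) also holds with $1/R(\theta,-h)$ in place of $R(\theta,h)$.

Suppose that $R(0,0)\ne1$. One of the two forms of (6) then provides $b>1$ and $\varepsilon>0$ such that, for $|\theta|\le3\varepsilon$ and $|h|\le\varepsilon$,

$$\gamma(\theta)>\gamma(\theta-h)\ \Rightarrow\ \gamma(\theta+h)-\gamma(\theta)\ge b\,(\gamma(\theta)-\gamma(\theta-h)).$$

Assume that $\gamma(\theta_2)-\gamma(\theta_1)=\mu>0$ for two points of $[-\varepsilon,\varepsilon]$, and pass from $\theta_1$ to $\theta_2$ in $N$ equal steps. One step increases $\gamma$ by at least $\mu/N$. After $N$ further steps the increment is at least $b^N\mu/N$. For large $N$ this contradicts the boundedness of $\gamma$ on $[-3\varepsilon,3\varepsilon]$.

Thus $\gamma$ is constant on $[-\varepsilon,\varepsilon]$, for every $f\in F'$. Each member of $F$ is therefore a constant multiple of $\sigma$ on the sector $|\theta|\le\varepsilon$. But $\sigma$ takes every positive value on each ray of this sector, and $d$ is a metric. This is a contradiction.

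Hence $R(0,0)=1$ for all $\delta$ and $\rho$, so the continuous function $q(0,\cdot)$ is affine. It tends to $0$ with $\rho$, because $\sigma(te)\to\infty$ as $t\to\infty$. So $\sigma(te)$ is proportional to $t$. Since $e$ was arbitrary, every member of $W$ is positively homogeneous.

Now let $f\in W$. If $f(y)$ and $f(z)$ are both positive or both negative, quasiconvexity applied to $y/|f(y)|$ and $z/|f(z)|$ gives $f(y+z)\le f(y)+f(z)$. Thus a member of $W$ is convex on any segment on which it has no zero.

Near any point other than $0$ some $u\in W$ is positive. On a short segment through that point, $u$ is convex, and so is $f+\lambda u$ for large $\lambda$. The second derivative $f''$ along the segment is therefore a signed measure. For every $\lambda>0$ the measure $f''+\lambda u''$ is nonnegative on the open set $\{f+\lambda u>0\}$, which contains $\{f\ge0\}$. Letting $\lambda\downarrow0$ shows that $f''$ is nonnegative on $\{f\ge0\}$. It is also nonnegative on $\{f<0\}$. Hence $f$ is convex on every line missing $0$, and by continuity on all lines. □

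We can now prove the first main result.

**THEOREM 3.5.** *Let $\dim X\ge2$, and let $V$ be a separating convex cone of continuous functions on $X_0$. The following are equivalent.*

*(a) Every member of $V$ is QCX.*

*(b) $V$ has a clock on every line which meets $X_0$.*

*(c) For each $a\in X_0$ there are numbers $\beta(x,a)>0$, and an additive, positively homogeneous map $f\mapsto f^\#(a,\cdot)$ from $V$ to the continuous sublinear functions on $X$, such that*

$$(\forall f\in V)(\forall x\in X_0)\quad\beta(x,a)\,(f(x)-f(a))\ge f^\#(a,x-a).\tag{7}$$

*When these conditions hold, there is for each $a$ a positive function $\varphi$, with $\varphi(\lambda r)/\varphi(r)\to\lambda$ as $r\downarrow0$ for every $\lambda>0$, such that (c) is satisfied by*

$$f^\#(a,v)=\operatorname{Lim}\frac{f(a+rv)-f(a)}{\varphi(r)}.\tag{8}$$

*For this choice, $f^\#(a,v)<0$ if and only if $f(a+tv)<f(a)$ for some $t>0$. In that case $f(a)-f(a+rv)\asymp\varphi(r)$ as $r\downarrow0$.*

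*Proof.* By Theorem 3.1, (a) implies (b), and the converse is clear. Also (c) implies (a), since a sublinear function cannot be negative in two opposite directions.

Assume (a) and fix $a$. For $v\ne0$ choose a clock $s_v$ on the line $a+tv$, in such a way that $s_v(0)=0$ and $s_{\lambda v}(t)=s_v(\lambda t)$ for $\lambda>0$. By convexity the limit

$$D_vf=\lim_{t\downarrow0}\frac{f(a+tv)-f(a)}{s_v(t)}$$

is finite, and it is the infimum of the quotients over $t>0$. It is additive and positively homogeneous in $f$, and $D_{\lambda v}=D_v$. Fix $v_0\ne0$ and let $\varphi=s_{v_0}$.

Let $E$ be a two-dimensional subspace, given a Euclidean norm, and apply Lemma 3.3 to the restriction of $V$ to $(a+E)\cap X_0$. For $0\neq v\in E$ the quotient $d(a,a+rv)/s_v(r)$ tends to $\max_{f\in F}|D_vf|$, which is positive by (3). Part (iii) of the lemma then gives $s_v(r)\asymp\omega(a,r)$. Any two vectors lie in some $E$, so all the functions $s_v$ and $\omega(a,\cdot)$ are comparable with $\varphi$ near $0$. Consequently $b(v)=\operatorname{Lim}s_v(r)/\varphi(r)$ is finite and positive, the limit (8) exists, and

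$$f^\#(a,v)=b(v)\,D_vf.\tag{9}$$

This proves the assertions about descent directions. It also gives (7), with $\beta(x,a)=b(x-a)/s_{x-a}(1)$ for $x\ne a$ and $\beta(a,a)=1$.

Let $W$ consist of the restrictions of the functions $f^\#(a,\cdot)$ to $E$. It is a convex cone of QCX functions. By Lemma 3.3(iii), for each $L\ge1$ and all small $r$,

$$cL^\alpha\le\omega(a,Lr)/\omega(a,r)\le CL^A.$$

Apply Lemma 3.3 on $B(a,Lr)$, divide by $\varphi(r)$ and pass to the limit. We find that the members of $W$ are continuous, that the image of $F$ defines a metric with $d(0,z)\to\infty$, and that (3) holds throughout $E$. By (9), the members of $W$ are constant multiples of $b$ on each ray. Lemma 3.4 now shows that they are sublinear. Since $E$ was arbitrary, $f^\#(a,\cdot)$ is sublinear on $X$.

Homogeneity gives $b(\lambda v_0)=\lambda$. This holds for every choice of ultrafilter, so $\varphi(\lambda r)/\varphi(r)\to\lambda$.

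It remains to prove continuity on $X$. The set $\{v:f^\#(a,v)<0\}$ is the union of the open sets $\{v:a+tv\in X_0,\ f(a+tv)<f(a)\}$, for $t>0$. If it is non-empty, the convex function $f^\#(a,\cdot)$ is bounded above on an open set, and so is continuous. In general choose $w\in V$ with $w^\#(a,v_0)<0$. For large $\lambda$ both $w^\#(a,\cdot)$ and $(f+\lambda w)^\#(a,\cdot)$ are continuous, and hence so is $f^\#(a,\cdot)$. □

**REMARK 3.6.** Inequalities of the form (1) define the B-vex functions of Bector and Singh [2]. The fact that a homogeneous QCX function is convex where it has a fixed sign, used in Lemma 3.4, is classical; compare Crouzeix [5]. It does not give sublinearity by itself. Indeed the nonnegative multiples of $\min\{x_1,2x_1\}$ show that the conclusions about (8) can fail for a class which is not separating.

If the members of $V$ are directionally differentiable at $a$, and one of the derivatives is negative, then $\varphi(r)\asymp r$. In this case (8) is a fixed positive multiple of the usual derivative. In all cases $\varphi(2^{-j})\ge c\,3^{-j}$ for large $j$, so $\varphi(r)$ is not $O(r^2)$. It follows that *every $C^2$ member of a separating additive class is pseudoconvex*.

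The scale $\varphi(r)$ cannot in general be replaced by $r$. Let $\psi(\tau)$ be one of the functions $\tau^{1/3}$, $-\tau^{1/3}$ or $\sin\log\tau$. For $x\in R^n$ write $r=|x|$ and $\tau=\log(1/r)$, and put

$$\varphi(r)=re^{\psi(\tau)},\qquad p=\psi',\qquad k=p+\frac{\psi''}{1-p},\qquad m(r)=\frac14+3\int_\tau^\infty k^2.$$

Work on a ball about $0$ on which $|p|\le\frac1{10}$ and $m\le\frac12$. For $|\xi|\le1$ define $f_\xi(0)=0$ and

$$f_\xi(x)=\varphi(r)\,\langle\xi,x/r\rangle+\int_0^rm\varphi'.$$

If $x\neq0$ and $v=\alpha x/r+z$ with $z\perp x$, differentiation gives

$$\frac{r^2}{\varphi}\Big(f_\xi''(v,v)-\alpha\frac{\varphi''}{\varphi'}f_\xi'v\Big)=3(1-p)k^2\alpha^2-k\alpha\langle\xi,z\rangle+\big(m(1-p)-p\langle\xi,x/r\rangle\big)|z|^2.$$

The right side is at least $2.7k^2\alpha^2-|k\alpha||z|+|z|^2/8$, which is nonnegative. Hence $ds=\varphi'(r)\,dt$ defines a clock on each line missing $0$. By continuity the $f_\xi$ generate an additive class.

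This class is separating. To see this put $T(x)=\varphi(r)x/r$. The integral terms at $x$ and $y$ differ by at most $\frac12|T(x)-T(y)|$, so it suffices to take for $\xi$ the unit vector along $T(x)-T(y)$.

As $r\downarrow0$ we have $f_\xi(rv)/\varphi(r)\to\langle\xi,v\rangle+|v|/4$. Let $|\xi|=1$. For the first choice of $\psi$, $f_\xi$ is not Lipschitz near $0$. For the second it is $C^1$ but not PCX(Dini). For the third it is not directionally differentiable at $0$.

We turn to the problem of finding the maximal classes. For the rest of this section $X=R^n$, with $n\ge2$, and $\Sigma=X_0\times S^{n-1}$.

**DEFINITION 3.7.** A *spray* is a Borel function $P:X_0\times R^n\to R$, bounded on compact sets, such that $P(x,tv)=tP(x,v)$ for all real $t$. We denote by $V_P$ the cone of $C^2$ functions $f$ which satisfy

$$f''(x)(v,v)\ge P(x,v)\,f'(x)v\tag{10}$$

outside a meagre subset of $\Sigma$.

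The name refers to the equation $\ddot x=-P(x,\dot x)\dot x$. Its solutions run along straight lines, and (10) expresses convexity along them.

A Borel function is continuous when restricted to a suitable residual set [12, Theorem 8.1]. Fix such a set $G\subset\Sigma$ for $P$, invariant under $v\mapsto-v$. Since residual sets are dense, $f\in V_P$ if and only if (10) holds at every point of $G$.

**LEMMA 3.8.** *Each $a\in X_0$ is the unique minimizer of a member of $V_P$. If $(a,e)\in G$, $\xi\in X'$ and $\delta>0$, then some $f\in V_P$ satisfies*

$$f'(a)=\xi,\qquad f''(a)(e,e)=P(a,e)\,\xi e+\delta.$$

*Proof.* Every open convex set carries a smooth convex function with compact sublevel sets. Subtract its tangent function at $a$ and add $|x-a|^2$. This gives a smooth $\rho\ge0$ with compact sublevel sets, vanishing only at $a$, and with $\rho''(v,v)\ge|v|^2$.

Suppose that a $C^2$ function $f_0$ satisfies (10) on the part of $G$ lying over $\{\rho\le2t_0\}$, where $t_0>0$. Choose continuous functions $M$ and $N$ such that, on $\Sigma$,

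$$|P|\le M(\rho),\qquad f_0''(v,v)-Pf_0'v\ge-N(\rho).$$

Choose a smooth $h$ with $h'\ge M^2/2$ and $t_0^2e^h\ge2N$. Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=(t-t_0)_+^2e^{h(t)}$. With $z=\rho'v$ we have

$$(\chi\circ\rho)''(v,v)-P\,(\chi\circ\rho)'v\ \ge\ \chi'(\rho)\big(\tfrac12M^2z^2-M|z|+1\big)\ \ge\ \tfrac12\chi'(\rho).$$

The last term is nonnegative, and is at least $N(\rho)$ where $\rho\ge2t_0$. So $f_0+\chi\circ\rho$ belongs to $V_P$, and it agrees with $f_0$ near $a$.

Taking $f_0=\rho$ proves the first assertion. For the second take $f_0(x)=\xi(x-a)+\frac12q(x-a)$, where

$$q(v)=(P(a,e)\,\xi e+\delta)\langle v,e\rangle^2+A\,(|v|^2-\langle v,e\rangle^2),\qquad A\ge0.$$

By continuity of $P$ on $G$, we have $q(v)\ge P(x,v)\,\xi v+\delta/2$ for $(x,v)\in G$ near $(a,\pm e)$. For large $A$ this holds for the remaining directions too, when $x$ is near $a$. Since $f_0'(x)\to\xi$ as $x\to a$, the function $f_0$ satisfies (10) on $G$ over a neighbourhood of $a$, as required. □

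**THEOREM 3.9.** *Let $X_0\subset R^n$, with $n\ge2$.*

*(i) Each $V_P$ is a separating additive class, and every separating additive class of $C^2$ functions is contained in some $V_P$.*

*(ii) The map $P\mapsto V_P$ is a bijection from the sprays, modulo equality outside meagre subsets of $\Sigma$, onto the separating classes which are maximal among additive classes of $C^2$ functions.*

*(iii) Suppose that $P$ is continuous, and give each line $a+tv$ a parameter $s$ with $s'>0$ and $s''=P(a+tv,v)s'$. The continuous functions which are convex in all these parameters form a class which is maximal among all additive classes.*

*Proof.* (i) Let $f\in V_P$. As $G$ is dense and $P$ is locally bounded, $f''\ge-C|f'|$ along each compact segment. Thus $e^{Ct}f'(t)$ is nondecreasing while it is positive, and $f'$ cannot change sign from positive to negative. So $f$ is QCX. The class is separating by Lemma 3.8.

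Conversely, let $V$ be a separating additive class of $C^2$ functions, and let $(x,v)\in\Sigma$. The members of $V$ are pseudoconvex, by Remark 3.6. Hence there are $f,g\in V$ with $f'(x)v>0>g'(x)v$. For any such pair the QCX function $f/(f'(x)v)+g/|g'(x)v|$ has zero derivative at $x$ along $v$. Its second derivative along $v$ is therefore nonnegative. It follows that

$$P_-(x,v):=\sup_{g\in V,\ g'(x)v<0}\frac{g''(x)(v,v)}{g'(x)v}\ \le\ \inf_{f\in V,\ f'(x)v>0}\frac{f''(x)(v,v)}{f'(x)v}=:P_+(x,v).$$

Both functions are semicontinuous, and a single pair $f,g$ bounds them near $(x,v)$. Moreover $P_-(x,v)=-P_+(x,-v)$. So $P=(P_++P_-)/2$ extends to a spray. Every $f\in V$ satisfies (10). This is clear when $f'(x)v\ne0$, and it follows from quasiconvexity when $f'(x)v=0$.

(ii) Suppose that $V_P\subset V_{\tilde P}$, and let $G$ and $\tilde G$ be the corresponding residual sets. At $(a,e)\in G\cap\tilde G$ apply Lemma 3.8 with $\xi e=\pm1$. This gives $\pm\tilde P(a,e)\le\pm P(a,e)+\delta$ for every $\delta>0$. Thus $P=\tilde P$ on $G\cap\tilde G$, and $V_P=V_{\tilde P}$. Together with (i), this proves (ii).

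(iii) The class in question is additive and contains $V_P$, and we may take $G=\Sigma$. Let $g$ belong to a larger additive class, and suppose that $g$ is not convex in $s$ on some line. Then a strictly concave quadratic function of $s$ touches $g$ from above, locally, at some point $a$ of the line. By Lemma 3.8 there is an $f\in V_P$ whose derivative with respect to $s$ at $a$ cancels that of the quadratic, and whose second derivative with respect to $s$ at $a$ is as small as we please. Then $f+g$ has a strict local maximum on the line, which is impossible. □

**REMARK 3.10.** For smooth $P$ these are the reversible projectively flat sprays of differential geometry; see Shen [15]. The use of geodesic convexity in optimization is developed in Rapcsák [14]. Theorem 3.9 shows that, for separating classes of $C^2$ quasiconvex functions, convexity along a spray is the only source of closure under addition.

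We do not obtain a list of all maximal separating classes of merely continuous functions. Each consists, by Theorem 3.1, of the continuous functions convex in some system of clocks. The examples in Remark 3.6 show that these clocks need not come from a locally bounded $P$.

## 4. Applications in mathematical programming

### (A) Finitely constrained programs

The functions of a particular program need not separate points. For our results it is enough that they belong to some separating additive class. For smooth programs this follows from a standard second-order condition on the Lagrangians.

**THEOREM 4.1.** *For $C^2$ functions $f_0,\dots,f_m$ on $X_0\subset R^n$ the following are equivalent.*

*(a) If $L=\sum\lambda_if_i$, with $\lambda_i\ge0$ not all zero, then $L''(x)(v,v)>0$ whenever $v\ne0$ and $L'(x)v=0$.*

*(b) There is a continuous spray $P$ for which every $f_i$ satisfies (10) strictly on $\Sigma$.*

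*In that case $f_0,\dots,f_m$ belong to the separating additive class $V_P$.*

*Proof.* Adding the inequalities shows that (b) implies (a). Assume (a). For $(x,v)\in\Sigma$ let $J(x,v)$ be the set of $p$ such that $f_i''(x)(v,v)>p\,f_i'(x)v$ for all $i$. Indices with $f_i'(x)v=0$ impose no restriction. Applying (a) to pairs with derivatives of opposite sign shows that every lower bound on $p$ is less than every upper bound. So $J(x,v)$ is a non-empty open interval, and each of its points belongs to all nearby intervals.

A partition of unity gives a continuous selection $p(x,v)$. Since $J(x,-v)=-J(x,v)$, we may take $P(x,v)=(p(x,v)-p(x,-v))/2$ on $\Sigma$. □

### (B) Programs with cone constraints

Let $Y$ be a Banach space, $S\subset Y$ a closed convex cone, $Z\subset X_0$ a convex set and $g:X_0\to Y$. Consider the program

(P) Minimize $f(x)$ subject to $x\in Z$, $-g(x)\in S$.

As in [4] and [9], let $H$ generate $S^*$ as a weak\* closed convex cone. Let $H^<$ be the set of $\lambda\in H$ such that $\lambda g(x)<0$ for some feasible $x$. Fix a weak\* compact set $Q\subset H^<$ and put

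$$D=\{x\in Z:(\forall\lambda\in H\setminus Q)\ \lambda g(x)\le0\}.$$

With $f^\#$ given by (8), let $\partial^\#f(a)=\{\xi\in X':\xi\le f^\#(a,\cdot)\}$. By Theorem 3.5 this set is non-empty, convex and weak\* compact, and it depends additively on $f$.

**THEOREM 4.2.** *Suppose that $f$ and all the functions $\lambda g$, for $\lambda\in S^*$, belong to one separating additive class $V$.*

*(i) A feasible point $a$ solves (P) if and only if there is $\lambda\in Q^{**}$ with $\lambda g(a)=0$ and*

$$0\in\partial^\#f(a)+\partial^\#(\lambda g)(a)-(D-a)^*.\tag{11}$$

*(ii) Consider the problem of maximizing $f(a)+\lambda g(a)$ over all $a\in D$ and $\lambda\in Q^{**}$ which satisfy (11). Its value does not exceed that of (P). If (P) has a solution, then the two values are equal and the maximum is attained.*

*Proof.* Let $a\in D$ and $\lambda\in Q^{**}\subset S^*$, and put $L=f+\lambda g$. We claim that (11) holds if and only if $a$ minimizes $L$ on $D$. If $a$ is a minimizer, then $L^\#(a,\cdot)\ge0$ on the convex cone generated by $D-a$. The Hahn-Banach theorem gives $\xi\in\partial^\#L(a)\cap(D-a)^*$, which is (11). The converse follows from (7).

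Since $L\le f$ on the feasible set, the claim proves sufficiency in (i) and the first assertion of (ii). The rest of (ii) will follow from necessity in (i).

By Theorem 3.1, for $x,y\in X_0$ and $\mu\in(0,1)$ there is $z\in[x,y]$ with

$$(\forall h\in V)\quad h(z)\le\mu h(x)+(1-\mu)h(y).\tag{12}$$

By compactness there are finitely many feasible points such that each $\lambda g$, for $\lambda\in Q$, is negative at one of them. Repeated use of (12) gives a feasible $\bar x$ with $\lambda g(\bar x)<0$ for all $\lambda\in Q$. As $Q$ is weak\* compact, and hence bounded, $-g(\bar x)\in\operatorname{int}Q^*$.

Let $a$ solve (P). The feasible set is $\{x\in D:-g(x)\in Q^*\}$. By (12) the set

$$\{(f(x)-f(a)+t,\ g(x)+y):x\in D,\ t\ge0,\ y\in Q^*\}$$

is convex. It has interior points, and it contains no point $(-\varepsilon,0)$ with $\varepsilon>0$. Hence some nonzero $(\lambda_0,\lambda)\in R_+\times Q^{**}$ is nonnegative on it. The point $\bar x$ excludes $\lambda_0=0$, so we may take $\lambda_0=1$. Then $f+\lambda g\ge f(a)$ on $D$. It follows that $\lambda g(a)=0$, and that $a$ minimizes $f+\lambda g$ on $D$. □

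**REMARK 4.3.** For finitely many constraints take $H$ to be the standard basis and $Q=H^<$. Then (11) has the form of the condition in [9, Theorem 4.10].

The construction of $\bar x$ comes from [3] and [4], and theorems of the alternative for scalarly quasiconvex maps are given in [10]. What Theorem 3.5 adds is the first-order condition, with an exact sum rule, for functions which are assumed only to be continuous. In comparison with [9, Theorem 4.8], we drop both quasidifferentiability and Dini pseudoconvexity. In return we require membership of a separating additive class, and not just a condition on each generator of $S^*$.

### (C) Relation to fractional programming

Let $k>0$ be locally Lipschitz on $X_0\subset R^n$. The continuous functions which are convex on every line in the parameter $ds=dt/k^2$ form an additive class. It is separating, because the first construction in Lemma 3.8 uses only a local bound on $s''/s'$. Along a line,

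$$\big(k^2(h/k)'\big)'=kh''-hk'',$$

in the sense of measures when $h$ and $k$ are convex or concave. So the class contains $h/k$ when $h\le0$ and $k$ are both convex, which is the situation of [9, Lemma 4.12]. It also contains $h/k$ when $h\ge0$ is convex and $k$ is concave.

For smooth $k$ the corresponding spray is $P(x,v)=-2k'(x)v/k(x)$, which is linear in $v$. Nonlinear sprays are already needed for a quadratic program with two variables and three constraints.

**THEOREM 4.4.** *There are four quadratic functions on a disc in $R^2$ which belong to a separating additive class, but which satisfy (10) for no continuous spray linear in $v$, in any $C^2$ system of coordinates about the centre. In particular no such change of variables makes them all convex, or all quotients of the above kinds with a common $C^2$ denominator.*

*Proof.* Let $A=x_1^2-x_2^2+2x_1x_2$ and $B=x_1^2-x_2^2-2x_1x_2$. Put

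$$q_0,\,q_1=|x|^2\pm\tfrac34A,\qquad q_2,\,q_3=|x|^2\pm\tfrac34B.$$

Define $f_i=x_1+q_i/2$ for $i=0,1$, and $f_j=-x_1+q_j/2$ for $j=2,3$.

Each of the four forms is positive at $(0,1)$, and $q_i+q_j\ge|x|^2/2$ for $i\le1<j$. If $L'(0)v=0$, then either $v_1=0$ or $\lambda_0+\lambda_1=\lambda_2+\lambda_3$. In the second case $L''$ is a positive combination of the forms $q_i+q_j$. So condition (a) of Theorem 4.1 holds at $0$, and by compactness on a disc about $0$.

Suppose that (10) held in some coordinates, with $P$ continuous and linear in $v$. By the chain rule there would be a vector-valued quadratic form $\Gamma$ with $f_i''(0)(v,v)\ge f_i'(0)\Gamma(v)$ for all $i$. Its first component $T$ would satisfy

$$\max\{-q_2,-q_3\}\le T\le\min\{q_0,q_1\}.$$

Both $A$ and $B$ have eigenvalues $\pm\sqrt2$, and $\frac34\sqrt2>1$. Thus $T$ would be negative on both eigenvectors of $A$ and positive on both eigenvectors of $B$. Its trace would then be both negative and positive. □

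**REMARK 4.5.** The obstruction used here is the familiar failure of Riesz interpolation for symmetric matrices. A spray avoids it, because a spray interpolates in each direction separately.
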